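\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Q}{\widetilde Q}
\newcommand{\D}{\widetilde D}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\begin{document}

\title{\textbf{Optimized quantum $f$-divergences, smoothing, and chain rules}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wilde's optimized quantum $f$-divergence gives the relative entropy and the sandwiched R\'enyi divergences when the operator anti-monotone function $f$ is a logarithm or a power. We ask what it measures for other $f$. In finite dimensions, with a positive definite second argument and $f>0$, we show that smoothing over subnormalized states in purified distance is equivalent, by an explicit transform, to replacing $f$ by the functions $f/(s+f)$. The logistic functions $1/(1+x^\theta)$, $0<\theta\le1$, therefore encode the smooth R\'enyi entropies. We prove that their conditional $f$-entropies obey an exact chain rule, in the form of a two-sided union bound. This yields chain rules for smooth min- and max-entropies in which the squares of the smoothing parameters add, up to an arbitrarily small slack and a dimension-free correction. That threshold is optimal. We also obtain identities that express the smooth min- and max-entropies in terms of each other, and the best constant in the bound on the smooth max-relative entropy by a sandwiched R\'enyi divergence of order above one. Finally, the optimized $f$-divergences together order pairs of states exactly as the smooth max-relative entropy does in the presence of arbitrary pure ancillas.
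\end{abstract}

\section{Introduction}

The quantum relative entropy governs information processing in the limit of many independent copies. Outside that limit it is usually replaced by one of two families. The sandwiched R\'enyi divergences \cite{MDS,WWY} obey duality relations \cite{MDS,Bei} and chain rules \cite{Dup} with no error terms. The smooth entropies \cite{Ren,Dat,TCR} are closer to operational tasks with a fixed error. However, the standard relations among them are inequalities that lose additive terms and enlarge the smoothing parameter \cite{VDTR,Tom}.

Wilde \cite{Wil} placed the first family inside a much larger one. He defined an optimized $f$-divergence $\Q_f$ and proved, for every operator anti-monotone $f$, a data processing inequality and a duality relation for the associated conditional entropy. Later work treated recoverability and von Neumann algebras \cite{GW} and maps that are not completely positive \cite{Li}; see also the survey \cite{RRB}. The functions for which $\Q_f$ has been identified with a quantity of independent interest are, to our knowledge, still the logarithm and the powers. What does $\Q_f$ measure for other functions, and does any other conditional $f$-entropy obey a chain rule?

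In this paper, we show that Wilde's family also contains the smooth entropies, up to an explicit invertible transform. The relevant functions are
\begin{equation}
f_\theta(x)=\frac1{1+x^\theta},\qquad 0<\theta\le1.
\end{equation}
They satisfy $f_\theta(x)+f_\theta(1/x)=1$, and so they are self-dual in Wilde's sense, up to a constant. The quantity
\begin{equation}\label{eq:E-intro}
E_\theta^{A|B}(t)=\inf_{\sigma_B}\Q_{f_\theta}(\rho_{AB}\Vert e^{-t}I_A\otimes\sigma_B)
\end{equation}
plays the role of the probability that the information in $A$ given $B$ is less than $t$. Our main result is that it obeys the union bound exactly: for every state $\rho_{ABC}$ and $1/\theta=1/\theta_1+1/\theta_2$,
\begin{equation}
E_\theta^{AB|C}(t_1+t_2)\le E_{\theta_1}^{A|BC}(t_1)+E_{\theta_2}^{B|C}(t_2).
\end{equation}

This point of view sharpens three basic tools of one-shot information theory. First, we obtain
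\begin{equation}
H_{\min}^{\eps}(AB|C)\ge H_{\min}^{\eps_1}(A|BC)+H_{\min}^{\eps_2}(B|C)-\log\frac{64}{\delta^4}
\quad\text{if }\delta=\eps^2-\eps_1^2-\eps_2^2>0,
\end{equation}
along with the rules for all other combinations of min- and max-entropies. The rule of Vitanov, Dupuis, Tomamichel, and Renner \cite{VDTR} requires $\eps>\eps_1+2\eps_2$. Our threshold cannot be improved even for classical states.

Second, the known inequality between smooth min- and max-entropies \cite[Chapter~6]{Tom} becomes an identity, for every state, once one smoothing parameter is optimized:
\begin{equation}
H_{\max}^{\sin b}(A|B)=\max_{0\le a<\pi/2-b}\bigl\{H_{\min}^{\sin a}(A|B)+2\log\cos(a+b)\bigr\}.
\end{equation}
The closest earlier result is due to Regula, Lami, and Datta \cite{RLD}, who found an exact equivalence between the hypothesis testing relative entropy and a modified smooth max-relative entropy. Our identity concerns the usual purified-distance smoothing, and it holds for every pair of dual R\'enyi orders other than one.

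Third, we determine the best constant in the bound on the smooth max-relative entropy by a sandwiched R\'enyi divergence, improving the constants in \cite{Tom,ABJT,RLD}.

Several ingredients are borrowed. The variational formula for a parallel sum is classical \cite{PW}. Minimax arguments and smoothing by a contraction appear in \cite{DR,ABJT,RLD}. The H\"older inequality between dual orders is from \cite{WW}, and Proposition~\ref{prop:filter} is a form of Moreau's decomposition \cite{Mor}. Our chain rule uses the unsmoothed chain rule of Dupuis \cite{Dup}. Its new step is that the optimal smoothing for $A|BC$ can be carried out without acting on $BC$, so that it commutes with the optimal smoothing for $B|C$.

The rest of the paper is organized as follows. Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:smooth} proves the smoothing formula. Section~\ref{sec:dual} treats the functions $f_\theta$ and the min--max identity. Section~\ref{sec:chain} proves the chain rules, and Section~\ref{sec:sharp} gives the sharp R\'enyi bound. Section~\ref{sec:anc} returns to an arbitrary $f$ and interprets it by means of a pure ancilla. Section~\ref{sec:conc} concludes.

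\section{Optimized $f$-divergences and smooth entropies}\label{sec:def}

All Hilbert spaces are finite-dimensional, logarithms are natural, and $f$ denotes a real operator anti-monotone function on $(0,\infty)$. For a vector $\zeta$ on $SR$, we write $\zeta_S=\Tr_R|\zeta\rangle\langle\zeta|$.

\begin{definition}[Optimized $f$-divergence \cite{Wil}]
For $X=\zeta_S$ and $Y>0$,
\begin{equation}\label{eq:def}
\Q_f(X\Vert Y)=\sup_{\tau>0,\ \Tr\tau=1}\langle\zeta|f(Y_S\otimes\tau_R^{-1})|\zeta\rangle .
\end{equation}
\end{definition}

The expectation is convex in $Y$ and concave in $\tau$, because $f(x)$ is operator convex and $f(1/x)$ is operator concave. The supremum does not depend on the purification. Indeed, by the operator Jensen inequality and continuity, it is unchanged when $R$ is cut down to the support of $\zeta_R$. Note also that $f\le g$ pointwise implies $\Q_f\le\Q_g$.

Let $F(X,Z)=\Vert X^{1/2}Z^{1/2}\Vert_1^2$. For a state $\rho$ and $0\le\eps<1$, the purified-distance ball is
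\begin{equation}
\mathcal B^\eps(\rho)=\{X\ge0:\Tr X\le1,\ F(\rho,X)\ge1-\eps^2\}.
\end{equation}
For $f>0$, we set $\Q_f^\eps(\rho\Vert Y)=\min_{X\in\mathcal B^\eps(\rho)}\Q_f(X\Vert Y)$.

To $\theta\in(0,1]$ we attach the dual orders $\alpha=1/(1-\theta)\in(1,\infty]$ and $\beta=1/(1+\theta)\in[1/2,1)$. By \cite[Section~4]{Wil},
\begin{align}
N_Y(X)&\equiv\Q_{x^{-\theta}}(X\Vert Y)=\Vert Y^{-\theta/2}XY^{-\theta/2}\Vert_\alpha,\\
M_Y(X)&\equiv-\Q_{-x^{\theta}}(X\Vert Y)=\Vert Y^{\theta/2}XY^{\theta/2}\Vert_\beta.
\end{align}
Let $\cS$ be a nonempty bounded convex set of positive definite operators, and put
\begin{equation}
N=\inf_{Y\in\cS}N_Y,\qquad M=\sup_{Y\in\cS}M_Y.
\end{equation}
We write $N(\zeta)$ and $M(\zeta)$ for $N(\zeta_S)$ and $M(\zeta_S)$.

\begin{definition}[Smooth R\'enyi divergences]
Let $N^\eps$ and $M^\eps$ be the minima of $N$ and $M$ on $\mathcal B^\eps(\rho)$. Then
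\begin{equation}
\D_\alpha^\eps(\rho\Vert\cS)=\theta^{-1}\log N^\eps,\qquad
\D_\beta^\eps(\rho\Vert\cS)=-\theta^{-1}\log M^\eps .
\end{equation}
The superscript is dropped when $\eps=0$.
\end{definition}

For $\cS=\{\sigma\}$, these are the smooth sandwiched R\'enyi divergences of \cite{RT}. The endpoints are the smooth max-relative entropy $D_{\max}^\eps$ and the fidelity-based smooth min-relative entropy studied in \cite{NW}. For $\cS=\{I_A\otimes\sigma_B:\sigma_B>0,\ \Tr\sigma_B=1\}$, their negatives are the conditional entropies $H_\alpha^\eps(A|B)$ and $H_\beta^\eps(A|B)$, with endpoints $H_{\min}^\eps$ and $H_{\max}^\eps$. In this case we write $N_{A|B}$ and $M_{A|B}$. R\'enyi duality \cite{MDS,Bei} states that
\begin{equation}\label{eq:rdual}
N_{A|C}(\zeta)=M_{A|B}(\zeta)\quad\text{for every vector $\zeta$ on $ABC$}.
\end{equation}

\begin{proposition}\label{prop:NM}
The functions $N$ and $M$ are continuous, homogeneous of degree one, and nondecreasing on positive semi-definite operators, and $N(X)\ge c\Tr X$ for some $c>0$. There is a compact convex set $\cW$ of positive semi-definite operators such that, for all $X,Z\ge0$,
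\begin{align}
N(X)&=\max_{W\in\cW}\Tr WX,\label{eq:support}\\
F(X,Z)&\le N(X)M(Z),\label{eq:holder}\\
M(WXW)&\le\Tr WX\qquad(W\in\cW).\label{eq:polar}
\end{align}
\end{proposition}

\begin{proof}
Homogeneity and monotonicity are clear, and the lower bound holds because $\cS$ is bounded. The set $\{(X,Y):N_Y(X)<1\}$ is convex. This is obvious for $\alpha=\infty$, and otherwise it follows from the joint convexity of $N_Y(X)^\alpha$ \cite{FL}. Hence $\{N<1\}$ is convex, and so is $N$. Take
\[
\cW=\{W\ge0:\Tr WX\le N(X)\text{ for all }X\ge0\}.
\]
The Hahn--Banach theorem, applied to the nondecreasing sublinear functional $H\mapsto\inf\{N(X):X\ge0,\ X\ge H\}$ on Hermitian operators, gives \eqref{eq:support}. In particular, $N$ is continuous.

Since $1/(2\alpha)+1/(2\beta)=1$, H\"older's inequality gives $F(X,Z)\le N_Y(X)M_Y(Z)$. Equality holds when $Y^{-\theta/2}XY^{-\theta/2}=(Y^{\theta/2}ZY^{\theta/2})^{\beta/\alpha}$. Optimizing over $Y$, we find that
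\begin{equation}
M(Z)=\max\{F(X,Z):N(X)=1\}.
\end{equation}
This proves \eqref{eq:holder} and the continuity of $M$. It also proves \eqref{eq:polar}, because
\[
F(X',WXW)=\Vert X'^{1/2}WX^{1/2}\Vert_1^2\le(\Tr WX')(\Tr WX)\le N(X')\Tr WX.\qedhere
\]
\end{proof}

\section{Smoothing as a change of the function $f$}\label{sec:smooth}

If $f>0$ and $s>0$, then $f/(s+f)$ is again operator anti-monotone. We now show that the divergences of these functions and the smoothed values of $\Q_f$ determine each other.

\begin{theorem}[Smoothing]\label{thm:smooth}
Let $f>0$, let $Y>0$, and let $\psi$ be any purification of a state $\rho$. Put $q(s)=\Q_{f/(s+f)}(\rho\Vert Y)$. Then
\begin{align}
q(s)&=\min_\zeta\bigl\{\Vert\psi-\zeta\Vert^2+s^{-1}\Q_f(\zeta_S\Vert Y)\bigr\},\label{eq:moreau}\\
1-q(s)&=\max_{0\le\eps<1}\frac{1-\eps^2}{1+s^{-1}\Q_f^\eps(\rho\Vert Y)},\label{eq:forward}\\
\Q_f^\eps(\rho\Vert Y)&=\sup_{s>0}\ s\,\frac{q(s)-\eps^2}{1-q(s)}.\label{eq:inverse}
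\end{align}
The function under the last supremum is concave in $s$.
\end{theorem}

\begin{proof}
For $T\ge0$, completing the square gives
\begin{equation}\label{eq:square}
\min_\zeta\bigl\{\Vert\psi-\zeta\Vert^2+\langle\zeta|T|\zeta\rangle\bigr\}=\langle\psi|T(I+T)^{-1}|\psi\rangle.
\end{equation}
The unique minimizer is $(I+T)^{-1}\psi$, which lies in the unit ball. Take $T=s^{-1}f(Y\otimes\tau^{-1})$. The objective is then continuous, convex in $\zeta$, and concave in $\tau$. Sion's theorem \cite{Sio} exchanges the supremum over $\tau$ with the minimum over the unit ball. By \eqref{eq:square}, no vector outside the ball gives a value below $q(s)$. This proves \eqref{eq:moreau}.

For the other claims we may take $\dim R\ge\dim S$. Write $Q(\zeta)=\Q_f(\zeta_S\Vert Y)$. This is a finite-valued supremum of positive quadratic forms, so it is convex and continuous. Minimizing \eqref{eq:moreau} over the scalar multiples of each vector gives
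\begin{equation}\label{eq:ratio}
1-q(s)=\max_{\zeta\ne0}\frac{|\langle\psi|\zeta\rangle|^2}{\Vert\zeta\Vert^2+s^{-1}Q(\zeta)}
=\max_{\Vert\zeta\Vert\le1}\frac{|\langle\psi|\zeta\rangle|^2}{1+s^{-1}Q(\zeta)}.
\end{equation}
By Uhlmann's theorem, this is \eqref{eq:forward}.

Let $C=\{\zeta:\operatorname{Re}\langle\psi|\zeta\rangle\ge\sqrt{1-\eps^2}\}$ and $v(u)=\inf\{Q(\zeta):\zeta\in C,\ \Vert\zeta\Vert^2\le u\}$. The function $v$ is convex, nonincreasing, and lower semicontinuous, so it equals its biconjugate. Thus
\begin{equation}
\Q_f^\eps(\rho\Vert Y)=v(1)=\sup_{s>0}\ \inf_{\zeta\in C}\bigl\{Q(\zeta)+s\Vert\zeta\Vert^2-s\bigr\}.
\end{equation}
The infimum is concave in $s$. By \eqref{eq:ratio} and homogeneity, it equals $s(1-\eps^2)/(1-q(s))-s$, which gives \eqref{eq:inverse}.
\end{proof}

\section{Logistic $f$-entropies and duality}\label{sec:dual}

For $f(x)=x^{-\theta}$ we have $f/(1+f)=f_\theta$. Define
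\begin{equation}
E_\theta(t)=\inf_{Y\in\cS}\Q_{f_\theta}(\rho\Vert e^{-t}Y),\qquad t\in\mathbb R.
\end{equation}
In the conditional case this is \eqref{eq:E-intro}, the negative of Wilde's conditional entropy for the function $f_\theta(e^{-t}x)$. Optimizing over $Y$ in Theorem~\ref{thm:smooth} gives
\begin{align}
E_\theta(t)&=\min_\zeta\bigl\{\Vert\psi-\zeta\Vert^2+e^{\theta t}N(\zeta)\bigr\},\label{eq:E}\\
1-E_\theta(t)&=\sup_{0\le\eps<1}\frac{1-\eps^2}{1+e^{\theta t}N^\eps}.\label{eq:Eforward}
\end{align}
Since $N(\zeta)$ is convex by \eqref{eq:support}, the proof of \eqref{eq:inverse} also applies, and so $E_\theta$ determines every $N^\eps$. The objective in \eqref{eq:E} is strictly convex. We call its minimizer the \emph{smoothing vector}.

\begin{proposition}[Smoothing from either side]\label{prop:filter}
Let $\lambda=e^{\theta t}$, and let $\zeta$ be the smoothing vector.
\begin{enumerate}
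\item There is $W\in\cW$ with $\zeta=(I+\lambda W)^{-1}\psi$ and $N(\zeta)=\langle\zeta|W|\zeta\rangle$. Moreover, $E_\theta(t)=1-\langle\psi|\zeta\rangle$, and $E_\theta$ is strictly increasing.
\item Let $\psi$ be a pure state on $ABC$. The smoothing vectors for $E_\theta^{A|B}(t)$ and $E_\theta^{A|C}(-t)$ add up to $\psi$, and
\begin{equation}\label{eq:Edual}
E_\theta^{A|B}(t)+E_\theta^{A|C}(-t)=1.
\end{equation}
The first of these vectors can be written both as $G_{AB}\psi$ and as $K_{AC}\psi$, with $0\le G,K\le I$.
\end{enumerate}
\end{proposition}

\begin{proof}
The function $\Vert\psi-\zeta\Vert^2+\lambda\langle\zeta|W|\zeta\rangle$ has a saddle point on the product of the unit ball and $\cW$. Together with \eqref{eq:square}, this gives the formulas in part~1. In particular, $\zeta\ne0$ and $N(\zeta)>0$, so \eqref{eq:E} is strictly increasing in $t$.

For part~2, let $\zeta$ and $W$ belong to $E_\theta^{A|B}(t)$, and write $N=N_{A|B}$ and $M=M_{A|B}$. By \eqref{eq:rdual}, $E_\theta^{A|C}(-t)$ is the minimum of
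\[
J(\eta)=\Vert\psi-\eta\Vert^2+\lambda^{-1}M(\eta).
\]
By \eqref{eq:holder}, $\lambda N(\zeta)+\lambda^{-1}M(\eta)\ge2|\langle\zeta|\eta\rangle|$. Hence, for every $\eta$,
\begin{equation}
E_\theta^{A|B}(t)+J(\eta)\ge\Vert\psi-\zeta\Vert^2+\Vert\psi-\eta\Vert^2+2\operatorname{Re}\langle\zeta|\eta\rangle=1+\Vert\psi-\zeta-\eta\Vert^2.
\end{equation}
For $\eta=\psi-\zeta=\lambda W\zeta$, on the other hand, \eqref{eq:polar} gives
\[
J(\eta)\le\Vert\zeta\Vert^2+\lambda\langle\zeta|W|\zeta\rangle=\langle\psi|\zeta\rangle=1-E_\theta^{A|B}(t).
\]
So $\psi-\zeta$ minimizes $J$, and \eqref{eq:Edual} holds. By part~1, $\zeta=G_{AB}\psi$ and $\psi-\zeta=G'_{AC}\psi$ with $0\le G,G'\le I$. Take $K=I-G'$.
\end{proof}

Equation \eqref{eq:Edual} is an instance of Wilde's duality relation \cite[Section~7.1]{Wil}. Below we need the stronger statement about the vectors.

\subsection{A classical example}

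Let $\rho_{AB}=\sum_j\pi_j\,(P_j/n_j)\otimes|j\rangle\langle j|$, where $\pi$ is a probability distribution and $P_j$ is a diagonal projection of rank $n_j$. Put $h_j=\log n_j$. Then
\begin{equation}\label{eq:classical}
E_\theta^{A|B}(t)=\sum_j\frac{\pi_j}{1+e^{\theta(h_j-t)}},
\end{equation}
which is the distribution function of $h$ plus independent logistic noise.

To see this, recall that $N(X)=\sum_j\Vert x(\cdot,j)\Vert_\alpha$ for diagonal $X$ with entries $x(i,j)$ \cite[Chapter~5]{Tom}. Let $W=\sum_jn_j^{-\theta}P_j\otimes|j\rangle\langle j|$. Data processing under dephasing and H\"older's inequality give $N(X)\ge\Tr WX$ for all $X\ge0$. Equality holds for $X=G\rho G$ whenever $G$ is a function of $W$. Now \eqref{eq:classical} follows from \eqref{eq:square} and \eqref{eq:E}.

\subsection{Smooth entropies of dual orders determine each other}

\begin{theorem}[Min--max identity]\label{thm:minmax}
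Let $\rho$ be a state, let $\theta\in(0,1]$, and let $\alpha$, $\beta$, and $\cS$ be as in Section~\ref{sec:def}. For $a\in[0,\pi/2)$ and $b\in[0,\pi/2)$, respectively,
\begin{align}
\D_\alpha^{\sin a}(\rho\Vert\cS)&=\max_{0\le b<\pi/2-a}\Bigl\{\D_\beta^{\sin b}(\rho\Vert\cS)+\frac2\theta\log\cos(a+b)\Bigr\},\\
\D_\beta^{\sin b}(\rho\Vert\cS)&=\min_{0\le a<\pi/2-b}\Bigl\{\D_\alpha^{\sin a}(\rho\Vert\cS)-\frac2\theta\log\cos(a+b)\Bigr\}.
\end{align}
\end{theorem}

\begin{proof}
Let $\Omega=\{(a,b):a,b\ge0,\ a+b<\pi/2\}$, and take $\dim R\ge\dim S$. Operators in $\mathcal B^{\sin a}(\rho)$ and $\mathcal B^{\sin b}(\rho)$ have purifications $\zeta$ and $\eta$ with $\langle\psi|\zeta\rangle\ge\cos a$ and $\langle\psi|\eta\rangle\ge\cos b$. Their components orthogonal to $\psi$ have norms at most $\sin a$ and $\sin b$. So $|\langle\zeta|\eta\rangle|\ge\cos(a+b)$, and \eqref{eq:holder} gives the familiar inequality
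\begin{equation}\label{eq:known}
N^{\sin a}M^{\sin b}\ge\cos^2(a+b)\quad\text{on }\Omega.
\end{equation}
Let $\Gamma\subseteq\Omega$ be the set on which equality holds. It is closed in $\Omega$, since $N^\eps$ and $M^\eps$ are lower semicontinuous in $\eps$ by compactness. We must show that both coordinate projections of $\Gamma$ are all of $[0,\pi/2)$.

Let $\zeta=\zeta(t)$ be the smoothing vector, and let $\eta=\psi-\zeta=\lambda W\zeta$. By Proposition~\ref{prop:filter} and \eqref{eq:polar},
\begin{equation}\label{eq:tight}
N(\zeta)M(\eta)\le\lambda^2\langle\zeta|W|\zeta\rangle^2=\langle\zeta|\eta\rangle^2,
\qquad
\frac{\langle\zeta|\eta\rangle}{\Vert\zeta\Vert\Vert\eta\Vert}\ge\frac{c}{\max_{W'\in\cW}\Vert W'\Vert}>0.
\end{equation}
Let $a(t)$ and $b(t)$ be the angles that $\zeta$ and $\eta$ make with $\psi$. Since $\psi=\zeta+\eta$, the angle between $\zeta$ and $\eta$ is $a(t)+b(t)$. Normalizing both vectors in \eqref{eq:tight} shows that $(a(t),b(t))$ lies in $\Gamma$ and stays in a compact subset of $\Omega$.

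The unique minimizer $\zeta(t)$ is continuous in $t$. By \eqref{eq:E}, it tends to $\psi$ as $t\to-\infty$ and to $0$ as $t\to\infty$. Thus the closure of the curve $(a(t),b(t))$ is a connected subset of $\Gamma$ that contains points $(0,b_0)$ and $(a_0,0)$. Its projections cover $[0,a_0]$ and $[0,b_0]$.

Finally, scaling down a feasible operator shows that $N^{\sin a}/\cos^2a$ and $M^{\sin b}/\cos^2b$ are nonincreasing. With \eqref{eq:known}, this gives $(a,0)\in\Gamma$ for $a\ge a_0$ and $(0,b)\in\Gamma$ for $b\ge b_0$.
\end{proof}

\begin{corollary}
For every state $\rho_{AB}$ and $\eps\in(0,1)$,
\begin{equation}
H_{\max}^{\sqrt{1-\eps^2}}(A|B)\le H_{\min}^{\eps}(A|B)+\log\bigl[\eps^2(1-\eps^2)\bigr].
\end{equation}
\end{corollary}

\begin{proof}
Take $\theta=1$ and $\eps=\sin a$, and choose $b$ with $(a,b)\in\Gamma$. Since $\sin b<\cos a$, scaling gives $N^{\sin a}M^{\cos a}\le\cos^2(a+b)\sin^2a/\cos^2b\le\cos^2a\sin^2a$.
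\end{proof}

Equality holds for one-dimensional systems. This strengthens Dupuis' inequality $H_{\max}^{\sqrt{1-\eps^4}}\le H_{\min}^\eps$, recorded in \cite{MW}.

\section{Chain rules}\label{sec:chain}

Dupuis \cite{Dup} proved that, for every state on $ABC$,
\begin{equation}\label{eq:dupuis}
H_\alpha(AB|C)\ge H_{\alpha_1}(A|BC)+H_{\alpha_2}(B|C)
\end{equation}
whenever $\alpha,\alpha_1,\alpha_2>1$ and $\frac{\alpha}{\alpha-1}=\frac{\alpha_1}{\alpha_1-1}+\frac{\alpha_2}{\alpha_2-1}$. Infinite orders are included by continuity. We apply this inequality to a vector that is smoothed for both terms on the right at once.

\begin{theorem}[Chain rule]\label{thm:chain}
Let $\theta_1,\theta_2\in(0,1]$ and $1/\theta=1/\theta_1+1/\theta_2$. For every state $\rho_{ABC}$ and all real $t_1,t_2$,
\begin{equation}
E_{\theta_1}^{A|BC}(t_1)+E_{\theta_2}^{B|C}(t_2)-1\ \le\ E_\theta^{AB|C}(t_1+t_2)\ \le\ E_{\theta_1}^{A|BC}(t_1)+E_{\theta_2}^{B|C}(t_2).
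\end{equation}
\end{theorem}

\begin{proof}
Let $\psi$ on $ABCD$ purify $\rho$, and let $\langle\cdot\rangle$ denote expectation in $\psi$. Write
\[
N_1=e^{\theta_1t_1}N_{A|BC},\qquad N_2=e^{\theta_2t_2}N_{B|C},\qquad N_0=e^{\theta(t_1+t_2)}N_{AB|C},
\]
where the three functions are formed with the parameters $\theta_1$, $\theta_2$, and $\theta$, respectively.

By Proposition~\ref{prop:filter}, the smoothing vector for $A|BC$ is $K\psi$ with $K$ acting on $AD$, and the one for $B|C$ is $G\psi$ with $G$ acting on $BC$. The operators $U=I-K$ and $V=I-G$ commute and lie between $0$ and $I$. The same proposition and \eqref{eq:E} give
\begin{equation}\label{eq:values}
\begin{aligned}
E_{\theta_1}^{A|BC}(t_1)&=\langle U\rangle,& N_1(K\psi)&=\langle U-U^2\rangle,\\
E_{\theta_2}^{B|C}(t_2)&=\langle V\rangle,& N_2(G\psi)&=\langle V-V^2\rangle.
\end{aligned}
\end{equation}

Put $\zeta=KG\psi$. Since $K$ and $G$ are contractions on complementary systems,
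\begin{equation}
\zeta_{AD}\le(K\psi)_{AD},\qquad\zeta_{BC}\le(G\psi)_{BC}.
\end{equation}
The function $N_2$ is a nondecreasing function of the marginal on $BC$. By \eqref{eq:rdual}, $N_{A|BC}=M_{A|D}$, so $N_1$ is a nondecreasing function of the marginal on $AD$. Therefore $N_1(\zeta)\le N_1(K\psi)$ and $N_2(\zeta)\le N_2(G\psi)$.

Let $w_i=\theta/\theta_i$, so that $w_1+w_2=1$. Inequality \eqref{eq:dupuis} reads $N_0\le N_1^{w_1}N_2^{w_2}$ on unit vectors, and it extends to all vectors by homogeneity. Using $\zeta$ in \eqref{eq:E}, followed by the arithmetic--geometric mean inequality, we obtain
\begin{equation}\label{eq:almost}
E_\theta^{AB|C}(t_1+t_2)\le\langle(U+V-UV)^2\rangle+w_1\langle U-U^2\rangle+w_2\langle V-V^2\rangle.
\end{equation}
For $u,v\in[0,1]$, convexity of the square gives
\[
(u+v-uv)^2=\bigl((1-v)u+v\bigr)^2\le u^2+v,
\]
and by symmetry the left side is also at most $v^2+u$. Hence
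\[
(U+V-UV)^2\le w_1(U^2+V)+w_2(V^2+U).
\]
So \eqref{eq:almost} is at most $\langle U\rangle+\langle V\rangle$, which is the upper bound by \eqref{eq:values}.

Applied to the marginal on $ABD$, with the roles of $A$ and $B$ exchanged, the upper bound says that
\[
E_\theta^{AB|D}(-t_1-t_2)\le E_{\theta_2}^{B|AD}(-t_2)+E_{\theta_1}^{A|D}(-t_1).
\]
By \eqref{eq:Edual}, this is the lower bound.
\end{proof}

\subsection{Chain rules for smooth min- and max-entropies}

Say that $H_{\min}^\eps$ has \emph{level} $\eps^2$ and that $H_{\max}^\eps$ has level $1-\eps^2$.

\begin{corollary}\label{cor:chain}
Let each of $H$, $H_1$, $H_2$ be a smooth min-entropy or a smooth max-entropy, with levels $p$, $p_1$, $p_2$. For every state $\rho_{ABC}$,
\begin{align}
H(AB|C)&\ge H_1(A|BC)+H_2(B|C)-\log(64/\delta^4)&&\text{if }\delta=p-p_1-p_2>0,\label{eq:c1}\\
H(AB|C)&\le H_1(A|BC)+H_2(B|C)+\log(64/\delta^4)&&\text{if }\delta=p_1+p_2-1-p>0.\label{eq:c2}
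\end{align}
If the levels lie in $(0,1)$ and $\delta<0$ in either line, then that inequality fails with every dimension-independent correction term, even for classical states.
\end{corollary}

\begin{proof}
We first show that a smooth entropy $H$ of level $p$, and the function $E_1$ of the same systems, satisfy
\begin{equation}\label{eq:quantile}
E_1(H+\log d)\le p+d,\qquad E_1(H-\log d)\ge p-d\qquad(0<d\le1).
\end{equation}
Suppose that $H=H_{\min}^\eps$. Then \eqref{eq:Eforward} gives $E_1(t)\le\eps^2+e^{t-H}$, which is the first inequality. For the second, let $G\psi$ be the smoothing vector at $t$, and put $E=E_1(t)$. Then $\langle G^2\rangle\le\langle G\rangle=1-E$ and
\[
e^tN(G\psi)=\langle G-G^2\rangle\le E(1-E).
\]
The vector $G\psi/\sqrt{1-E}$ thus has norm at most one and overlap $\sqrt{1-E}$ with $\psi$, and its value of $e^tN$ is at most $E<1$. So $E_1(t)\le\eps^2$ implies $t<H$. Consequently $E_1(H-\log d)\ge E_1(H)>p$. For $H=H_{\max}^\eps$, \eqref{eq:quantile} follows from this case by \eqref{eq:Edual} and the duality $H_{\max}^\eps(A|B)=-H_{\min}^\eps(A|C)$ for pure states \cite{TCR}.

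Since $\sqrt x-x/(4d)\le d$, we have $f_1(x/(4d))\le f_{1/2}(x)+d$. The monotonicity of $\Q_f$ in $f$ then gives
\begin{equation}\label{eq:compare}
E_1(t+\log4d)\le E_{1/2}(t)+d.
\end{equation}
Take $d=\delta/4$. By \eqref{eq:compare}, Theorem~\ref{thm:chain} with $\theta_1=\theta_2=1$, and \eqref{eq:quantile},
\begin{equation}
E_1^{AB|C}(H_1+H_2+\log4d^3)\le p_1+p_2+3d=p-d\le E_1^{AB|C}(H-\log d).
\end{equation}
Since $E_1$ is strictly increasing, \eqref{eq:c1} follows. Passing to the dual entropies, of $AB|D$, $A|D$, and $B|AD$, changes all signs and replaces each level by its complement. This turns \eqref{eq:c1} into \eqref{eq:c2}.

For optimality, consider the states in \eqref{eq:classical}. For every $v$ they satisfy
\[
E_1(t)\le\Pr[h<v]+e^{t-v},\qquad 1-E_1(t)\le\Pr[h>v]+e^{v-t}.
\]
By \eqref{eq:quantile}, $H\ge v-O(1)$ if $\Pr[h<v]<p$, and $H\le v+O(1)$ if $\Pr[h\le v]>p$. The constants depend only on the gaps between these probabilities and $p$.

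Suppose that $p<p_1+p_2$. Let $C$ take the values $1,2,3$, where $\pi_1<p_1$, $\pi_2<p_2$, and $p<\pi_1+\pi_2\le1$. Given $C$, let $A$ and $B$ be independent and uniform on $n$ letters, except that $A$ is constant if $C=1$ and $B$ is constant if $C=2$. Then $H_1+H_2\ge2\log n-O(1)$, whereas $H\le\log n+O(1)$. Interchanging ``uniform'' and ``constant'' and complementing the levels gives the counterexample for \eqref{eq:c2}.
\end{proof}

\section{Sharp bounds by R\'enyi divergences}\label{sec:sharp}

Because $\Q_f$ is monotone in $f$, Theorem~\ref{thm:smooth} reduces the comparison of smooth and unsmoothed divergences to a scalar problem.

\begin{theorem}\label{thm:sharp}
Let $1<\gamma<\alpha\le\infty$ and $\eps\in(0,1)$. Put $\theta=1-1/\alpha$ and $r=(1-1/\gamma)/\theta$. For every state $\rho$ and every $\cS$ as in Section~\ref{sec:def},
\begin{equation}
\D_\alpha^\eps(\rho\Vert\cS)\le\D_\gamma(\rho\Vert\cS)+\theta^{-1}\log\kappa,
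\end{equation}
where
\begin{equation}\label{eq:kappa}
\kappa=\max\left\{1-\eps^2,\ \max_{0<m\le1-r}\frac r{1-r}\Bigl(\frac{1-r}m\Bigr)^{1/r}\frac{m-\eps^2}{1-m}\right\}.
\end{equation}
The constant is the best possible, both for $\cS=\{\sigma\}$ and for conditional entropies.
\end{theorem}

\begin{proof}
Both sides are infima over $Y\in\cS$, so it suffices to treat one $Y$. Rescale it so that $\D_\gamma(\rho\Vert Y)=0$. For each $\tau$, let $v$ be the outcome of measuring $(Y\otimes\tau^{-1})^{-r\theta}$ in $\psi$. Then $\mathbb E v\le1$, and in Theorem~\ref{thm:smooth} with $f(x)=x^{-\theta}$ we have
\[
q(s)=\sup_\tau\mathbb E\,\phi(v),\qquad \phi(v)=\frac{v^{1/r}}{s+v^{1/r}}.
\]
The function $\phi$ is increasing, and it is first convex and then concave. Its least concave majorant $\widehat\phi$ is linear up to $v_0=(s(1-r)/r)^r$, where $\phi(v_0)=1-r$, and agrees with $\phi$ afterwards. Jensen's inequality gives $q(s)\le\widehat\phi(1)$.

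If $v_0\le1$, then $q(s)\le1/(1+s)$, and the term in \eqref{eq:inverse} is at most $1-\eps^2$. If $v_0\ge1$, then
\[
q(s)\le m\equiv\frac{1-r}{v_0},\qquad s=\frac r{1-r}\Bigl(\frac{1-r}m\Bigr)^{1/r}.
\]
Substituting into \eqref{eq:inverse} gives $N^\eps\le\kappa$.

One-dimensional systems attain the value $1-\eps^2$. For the other values in \eqref{eq:kappa}, use \eqref{eq:classical} with $\pi_1=m/(1-r)$, $\pi_2=1-\pi_1$, $n_1=1$, and $n_2\to\infty$. Then $e^{-\theta H_\gamma(A|B)}\to\pi_1^{1/r}$. At $e^{\theta t}=(1-r)/r$ we have $E_\theta(t)\to m$, so \eqref{eq:Eforward} yields
\[
\liminf N^\eps\ge\frac r{1-r}\,\frac{m-\eps^2}{1-m}.
\]
This proves optimality for conditional entropies. A better constant for single operators would give a better one for conditional entropies, so it is optimal there too.
\end{proof}

For $\alpha=\infty$, fixed $\gamma$, and $\eps\to0$, the maximum is at $m\sim\gamma\eps^2$, and
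\begin{equation}
\log\kappa=\frac1{\gamma-1}\log\frac1{\eps^2}-2\log\frac\gamma{\gamma-1}-\frac{2\log\gamma}{\gamma-1}+o(1).
\end{equation}
The first term is the constant obtained in \cite{RLD}. The remaining terms save four bits at $\gamma=2$, and the saving is unbounded as $\gamma\to1$.

\section{General $f$ and pure ancillas}\label{sec:anc}

The smooth max-relative entropy measures the one-shot cost of preparing $\rho$ relative to $\sigma$ (see, e.g., \cite{WW}). We now show that every $f$ appears when a pure state must be prepared as well.

\begin{theorem}\label{thm:anc}
Fix $\eps\in(0,1)$, and let $f$ be operator anti-monotone and negative somewhere. There are pure states $\varphi_n$ and positive definite operators $\omega_n$ such that, for every state $\rho$ and every $\sigma>0$,
\begin{equation}\label{eq:anc}
\lim_{n\to\infty}\exp D_{\max}^\eps(\rho\otimes\varphi_n\Vert\sigma\otimes\omega_n)=\sup_{s>0}s\,\Q_f(\rho\Vert s\sigma).
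\end{equation}
\end{theorem}

\begin{proof}
A pure ancilla needs no purifying system. Hence \eqref{eq:def} and \eqref{eq:inverse} give
\begin{equation}\label{eq:cost}
\exp D_{\max}^\eps(\rho\otimes\varphi\Vert\sigma\otimes\omega)=\sup_{s>0}s\,\frac{\Q_g(\rho\Vert s\sigma)-\eps^2}{1-\Q_g(\rho\Vert s\sigma)},
\qquad g(x)=\Tr\varphi(I+x\omega)^{-1}.
\end{equation}

By L\"owner's theorem, every operator anti-monotone function with values in $[0,1]$ equals $\int(1+wx)^{-1}d\mu(w)$ for a probability measure $\mu$ on $[0,\infty]$. It is therefore a locally uniform limit of functions $g$ as in \eqref{eq:cost}. Also, $f$ is the locally uniform limit of the bounded operator anti-monotone functions $f\bigl((nx+1)/(n+x)\bigr)$. We can thus choose ancillas whose functions are $g_n=\eps^2+\delta_nk_n$, where $\delta_n\searrow0$ and $k_n\to f$ locally uniformly.

We claim that $\Q_{k_n}(\rho\Vert Y)\to\Q_f(\rho\Vert Y)$ for $Y>0$. The lower bound follows by fixing $\tau$. For the upper bound, replace $\tau$ by $(1-u)\tau+uI/\dim R$ and $Y$ by $(1-u)Y$, where $0<u<1$. This does not decrease the expectation in \eqref{eq:def}, and it confines the spectrum of $Y\otimes\tau^{-1}$ to a compact interval in $(0,\infty)$. So
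\[
\limsup_n\Q_{k_n}(\rho\Vert Y)\le\Q_f(\rho\Vert(1-u)Y).
\]
Now let $u\to0$, using that $s\mapsto\Q_f(\rho\Vert sY)$ is finite and convex.

Let $\Phi_n(s)$ be $(1-\eps^2)/\delta_n$ times the function under the supremum in \eqref{eq:cost}. By Theorem~\ref{thm:smooth} it is concave, and by the claim it converges pointwise to $\Phi(s)=s\,\Q_f(\rho\Vert s\sigma)$. The convergence is thus locally uniform. The function $\Q_f(\rho\Vert s\sigma)$ is nonincreasing and is negative for large $s$, so $\Phi(0+)$ is finite and $\Phi(\infty)=-\infty$.

Concavity now controls both ends of the half-line. For large $n$, $\Phi_n$ decreases beyond a fixed point, and on $(0,s_0]$ it is at most $\max\{\Phi_n(s_0),2\Phi_n(s_0)-\Phi_n(2s_0)\}$. Letting $n\to\infty$ and then $s_0\to0$ shows that $\sup\Phi_n\to\sup\Phi$. Multiplying $\omega_n$ by $\delta_n/(1-\eps^2)$ gives \eqref{eq:anc}.
\end{proof}

\begin{corollary}
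Fix $\eps\in(0,1)$. Let $\rho,\rho'$ be states and let $\sigma,\sigma'>0$. Then $\Q_f(\rho\Vert\sigma)\ge\Q_f(\rho'\Vert\sigma')$ for every operator anti-monotone $f$ if and only if
\begin{equation}
D_{\max}^\eps(\rho\otimes\varphi\Vert\sigma\otimes\omega)\ge D_{\max}^\eps(\rho'\otimes\varphi\Vert\sigma'\otimes\omega)
\end{equation}
for every pure state $\varphi$ and every invertible state $\omega$.
\end{corollary}

\begin{proof}
The forward implication follows from \eqref{eq:cost}. For the converse, note that rescaling $\omega$ shifts both sides equally. The function $\Phi(s)=s\,\Q_f(\rho\Vert s\sigma)$ is concave, by the preceding proof applied to $f$ minus a constant. Let $c_0$ be a supergradient of $\Phi$ at $1$. Since $\Phi(s)\ge s\inf f$ for all $s$, we have $c_0\ge\inf f$. So Theorem~\ref{thm:anc} applies to $f-c$ for every $c>c_0$, and
\[
\Q_f(\rho'\Vert\sigma')-c\le\sup_ss\,\Q_{f-c}(\rho'\Vert s\sigma')\le\sup_s\{\Phi(s)-cs\}\le\Phi(1)-c_0.
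\]
Now let $c\searrow c_0$.
\end{proof}

For $f(x)=x^{-\theta}-1$, $-\log x$, or $1-x^\theta$, we have $\Q_f(\rho\Vert s\sigma)=f(se^{-D})$, where $D$ is the corresponding sandwiched R\'enyi divergence or the relative entropy. The right side of \eqref{eq:anc} is then a positive constant times $e^D$. Thus, for each fixed $\eps\in(0,1)$ and $\gamma\in[1/2,\infty]$, one sequence of ancillas gives
\begin{equation}
\D_\gamma(\rho\Vert\sigma)=\lim_{n\to\infty}\bigl[D_{\max}^\eps(\rho\otimes\varphi_n\Vert\sigma\otimes\omega_n)-D_{\max}^\eps(\varphi_n\Vert\omega_n)\bigr]
\end{equation}
for all states $\rho$ and all $\sigma>0$. Each of these divergences is therefore the limiting additional cost of a single copy of $\rho$.

\section{Conclusion}\label{sec:conc}

We have shown that smoothing corresponds to a fractional linear change of the function in Wilde's optimized $f$-divergence, and that a general function arises by appending a pure ancilla. The logistic functions give conditional entropies that obey an exact union bound. They lead to smooth chain rules with optimal thresholds, to identities between smooth entropies of dual orders, and to sharp R\'enyi bounds.

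Several questions remain. We have not optimized the correction term in Corollary~\ref{cor:chain}, nor decided the boundary case $\delta=0$. It would be interesting to classify all triples of operator anti-monotone functions whose conditional entropies obey a chain rule. One could also seek a version of Theorem~\ref{thm:chain} for many systems in which $1/\theta$ does not grow linearly with the number of terms.

\end{document}
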